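\documentclass[leqno]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\di}{\,\mathrm{d}}

\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{asu}{Assumption}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}

\begin{document}

\title[Sharp work bound and error law for double-loop rQMC]{Sharp work bound and a universal non-Gaussian error law for the double-loop randomized quasi-Monte Carlo estimator of the expected information gain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The expected information gain of an experiment is a nested integral whose outer function is the logarithm. Bartuska, Carlon, Espath, Krumscheid, and Tempone estimate it with scrambled Sobol' points in both loops, truncate the observation noise, and bound the work by almost $TOL^{-4/3}$. This work determines how far their analysis can be improved. We consider additive Gaussian noise, a uniform prior on a cube, and any fixed, exactly evaluated, nonconstant model with continuous mixed first derivatives. First, the work of the estimator, minimized over the sample sizes and all sufficiently mild truncations, has the exact order $TOL^{-4/3}$ times an explicit power of $\log(1/TOL)$. Second, with $N$ outer points, $d$ scalar observations, and no truncation, the outer variance is asymptotic to $2.16\ldots\times d/N^2$, whatever the model and the noise level. When the bias contributions are $\mathcal{O}(1/N)$, the rescaled error has explicit non-Gaussian limit laws, and truncation does not reduce the limiting variance. Third, removing mass $\tau$ from each tail of the noise gives the outer variance $N^{-3+o(1)}\min\{N,\tau^{-\nu}\}$, where $\nu$ is the interaction order of the log-evidence. This settles, for the above models, a discrepancy between theory and experiment reported by those authors.
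\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Nested integrals appear whenever a nonlinear function of a conditional expectation must be averaged. A central instance is the expected information gain (EIG), by which Bayesian optimal experimental design ranks experiments. To reach an error tolerance $TOL$, the double-loop Monte Carlo (MC) estimator of the EIG requires $\mathcal{O}(TOL^{-3})$ model evaluations \cite{Rya03,Bec18}, and multilevel MC requires $\mathcal{O}(TOL^{-2})$ \cite{God20}.

Randomized quasi-MC (rQMC) methods can be more efficient. For smooth integrands, scrambled nets with $N$ points have variance $\mathcal{O}(N^{-3})$ up to logarithmic factors \cite{Owe97b,Owe98}. Gaussian inputs create singularities on the boundary of the unit cube. For these, upper bounds of the form $\mathcal{O}(N^{-2+\epsilon})$ follow from Owen's boundary growth condition \cite{Owe06,He23,Liu24}, and importance sampling can restore the cubic rate \cite{Ouy24}. Regarding the distribution of the error, Loh \cite{Loh03} proved a central limit theorem (CLT) for scrambled $(0,m,s)$-nets and smooth integrands. Randomly shifted lattice rules are known to have non-Gaussian errors \cite{Lec10}.

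Bartuska et al.\ \cite{Bar23} introduced the double-loop rQMC (rDLQMC) estimator, with $N$ outer and $M$ inner points. For the EIG, they truncate the Gaussian noise and obtain a work bound of almost $TOL^{-4/3}$. Their study raises three questions. Is this bound sharp, or can a better truncation improve it? Is the normal quantile, which they use to calibrate a single scrambling, justified? How does the constant in the cubic variance rate depend on the truncation? On the last point, \cite[Appendix~F]{Bar23} anticipates a bound that grows with an exponent proportional to the dimension, in line with a dimension-dependent factor in \cite{Kaa24}. However, the experiment reported there shows an exponent close to one.

Other estimators have since achieved better rates, using sparse tensor products \cite{Kaa24}, multilevel differences \cite{Bar24}, or medians combined with importance sampling \cite{Bar26}. These works prove upper bounds. We are not aware of an earlier lower bound, exact variance constant, or limit law for the rDLQMC estimator of the EIG.

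This work answers the three questions for additive Gaussian noise, a uniform prior on a cube, and every fixed nonconstant model with continuous mixed first derivatives. The model is evaluated exactly, and each net is randomized once by nested uniform scrambling. Let $d$ be the number of scalar observations and $\tau$ the mass removed from each tail of each noise component.
\begin{enumerate}
\item[(i)] The least work $NM$ that gives a root mean squared error (RMSE) of at most $TOL$, over all $N$, $M$, and sufficiently small $\tau$, has the exact order
\[
TOL^{-4/3}\log^{(\omega-1)/3}(1/TOL).
\]
Here, $\omega$ is the interaction order of the likelihood in the parameters. This order is attained without truncation (Proposition~\ref{prop:work}).
\item[(ii)] Without truncation, and with a negligible inner error, $N$ times the error converges in law to a sum of $2d$ independent copies of
\[
\sum_{i\ge0}\big(\E[\log(i+U_i)]-\log(i+U_i)\big),
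\]
where the $U_i$ are independent and uniform on $[0,1]$. This law depends only on $d$ and is not Gaussian. Proposition~\ref{prop:limit} also covers an inner bias and a truncated mass of order $1/N$.
\item[(iii)] The outer variance is $N^{-3+o(1)}\min\{N,\tau^{-\nu}\}$ for $0\le\tau\le1/4$, where $\nu$ is the interaction order of the log-evidence (Proposition~\ref{prop:trunc}). We have $\nu=1$ exactly when the observations are independent, and $\nu=d$ when one scalar measurement is repeated $d$ times.
\end{enumerate}
These lower bounds concern the rDLQMC estimator rather than all algorithms, and they hold for each individual model. The main tool is that integrands with bounded mixed derivatives in the Gaussian variables have variance $o(N^{-2})$ in every dimension. Only the squared norm of the noise then contributes to the leading outer error.

Section~\ref{sec:overview} recalls the required properties of scrambled nets. Section~\ref{sec:gauss} treats general integrands in Gaussian variables. Section~\ref{sec:EIG} contains the results on the EIG and two examples, and Section~\ref{sec:conclusion} concludes. Two lower bounds on variances are proved in the appendices.

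\section{Brief overview of scrambled Sobol' integration}\label{sec:overview}

Throughout, $c$ and $C$ denote positive constants that may depend on the integrand or model, the dimensions, and the Sobol' sequences. They never depend on $N$, $M$, $\tau$, or $TOL$. The symbol $\asymp$ denotes two-sided bounds with such constants. For a set $w$ of coordinates, we write $\partial^w=\prod_{j\in w}\partial_j$. The standard normal density and distribution function are $\phi$ and $\Phi$.

\subsection{Scrambled Sobol' points}
Let $\mathcal{P}$ be the first $N=2^m$ points of a Sobol' sequence in dimension $s$ \cite{Sob67,Nie92}. There is an integer $t$, independent of $m$, such that for $m\ge t$ every dyadic box of volume $2^{t-m}$ contains exactly $2^t$ points. Thus, for every $m$, a dyadic box of volume at most $1/N$ contains at most $2^t$ points. Moreover, each coordinate has exactly one point in each interval $[i/N,(i+1)/N)$.

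Nested uniform scrambling \cite{Owe95} produces uniformly distributed points $u^{(1)},\ldots,u^{(N)}$ that retain these properties almost surely. Their star discrepancy is therefore at most $CN^{-1}\log^{s-1}(2N)$ \cite{Nie92}. The digits after the $m$th are scrambled independently for different points and coordinates. Hence,
\begin{equation}\label{eq:strat}
\{u^{(n)}_j:1\le n\le N\}=\{(i+U_{ij})/N:0\le i<N\},
\end{equation}
where all $U_{ij}$ are independent and uniform on $[0,1]$.

\subsection{Variance and gain coefficients}
For $k\ge1$, let $\mathcal{D}_k$ be the set of dyadic intervals of length $2^{1-k}$. For $J\in\mathcal{D}_k$, define the tent function $\Lambda_J(u)=|J|^{-1/2}\operatorname{dist}(u,\R\setminus J)$. Its derivative is the normalized Haar function, and
\begin{equation}\label{eq:tent}
\int\Lambda_J=\frac{|J|^{3/2}}{4},\qquad \int\Lambda_J^2=\frac{|J|^2}{12},\qquad \sum_{J\in\mathcal{D}_k}\Big(\int\Lambda_J\Big)^2=4^{-k-1}.
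\end{equation}
For $\bs{k}\in\mathbb{N}_0^s\setminus\{0\}$ with support $w$, let $|\bs{k}|=\sum_jk_j$ and
\begin{equation}\label{eq:sigma}
\sigma_{\bs{k}}^2(\varphi)=\sum_{(J_j)}\Big(\int_{[0,1]^s}\varphi\prod_{j\in w}\Lambda_{J_j}'(u_j)\di u\Big)^2=\sum_{(J_j)}\Big(\int_{[0,1]^s}\partial^w\varphi\prod_{j\in w}\Lambda_{J_j}(u_j)\di u\Big)^2.
\end{equation}
The sums run over $J_j\in\mathcal{D}_{k_j}$, $j\in w$. The second form follows from integration by parts. It is valid for all integrands to which we apply it, because they grow at most logarithmically at the boundary, where the tents vanish linearly.

Let $\chi_k(a,b)$ be one if the first $k$ binary digits of $a$ and $b$ agree, and zero otherwise. Owen \cite{Owe97a,Owe98} proved that, for $\varphi\in L^2$,
\begin{equation}\label{eq:owen}
\V\Big[\frac1N\sum_{n=1}^N\varphi(u^{(n)})\Big]=\frac1N\sum_{\bs{k}\ne0}\Gamma_{\bs{k}}\sigma^2_{\bs{k}}(\varphi),\qquad
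\Gamma_{\bs{k}}=\frac1N\sum_{a,b\in\mathcal{P}}\prod_{j\in w}(2\chi_{k_j}-\chi_{k_j-1})(a_j,b_j).
\end{equation}
The gain coefficients satisfy $0\le\Gamma_{\bs{k}}\le2^{t+s}$, and $\Gamma_{\bs{k}}=0$ for $|\bs{k}|\le m-t$. In particular,
\begin{equation}\label{eq:MC}
\V\Big[\sum_{n=1}^N\varphi(u^{(n)})\Big]\le CN\int\varphi^2 .
\end{equation}
Gain coefficients can also vanish for $|\bs{k}|>m-t$ (see \cite{Pan23} for their possible values). The following lemma is sufficient for lower bounds.

\begin{lem}[A large gain coefficient in every window]\label{lem:window}
Let $\bs{k}\ne0$ have support $w$ and satisfy $|\bs{k}|\ge m$. There exists $\bs{l}$ with support $w$ such that $k_j<l_j\le k_j+t+1$ for $j\in w$ and $\Gamma_{\bs{l}}\ge1/2$.
\end{lem}

\begin{proof}
Average $\Gamma_{\bs{l}}$ over this window with the weights $\prod_{j\in w}2^{l_j-k_j-1}/(2^{t+1}-1)$, which sum to one. The $j$th factor in \eqref{eq:owen} telescopes to
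\[
\frac{2^{t+1}\chi_{k_j+t+1}-\chi_{k_j}}{2^{t+1}-1}\in\Big\{1,\ 0,\ -\frac{1}{2^{t+1}-1}\Big\}.
\]
The product of these factors is one for $a=b$. It vanishes unless $a$ and $b$ share a dyadic box with sides $2^{-k_j}$, and such a box contains at most $2^t$ points. Thus, the average is at least $1-(2^t-1)/(2^{t+1}-1)>1/2$.
\end{proof}

\section{Integrands in Gaussian variables}\label{sec:gauss}

For $0\le\tau\le1/4$, let
\[
T_\tau(u)=\Phi^{-1}\big(\tau+(1-2\tau)u\big).
\]
This is the quantile function of the standard normal distribution truncated to $[-r_\tau,r_\tau]$, where $r_\tau=\Phi^{-1}(1-\tau)>2/3$. The case $\tau=0$ means no truncation. Let $(\theta^{(n)},u^{(n)})\in[0,1]^{d_2}\times[0,1]^d$, $1\le n\le N$, be scrambled Sobol' points in dimension $d_1=d_2+d$. We set $Z^{(n)}=T_\tau(u^{(n)})$ componentwise and call the last $d$ coordinates the noise coordinates.

\subsection{Bounded mixed derivatives}
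The first bound in the next lemma reflects the known error of quantizing a normal variable with equal weights \cite{Gil19}. We include a proof.

\begin{lem}[Haar coefficients of the quantile function]\label{lem:ek}
For $k\ge1$,
\[
e_k(\tau)\coloneqq\sum_{J\in\mathcal{D}_k}\Big(\int\Lambda_JT_\tau'\Big)^2\le C\min\Big\{\frac{2^{-k}}{k},\ \frac{4^{-k}}{\tau}\Big\}.
\]
\end{lem}

\begin{proof}
We have $0<T_\tau'=(1-2\tau)/\phi(T_\tau)\le T_0'$, and $\phi(\Phi^{-1}(u))\asymp u\sqrt{\log(1/u)}$ on $(0,1/2]$. In particular, $e_1(\tau)\le C$. Let $k\ge2$, $h=2^{1-k}$, and $J=[(i-1)h,ih]\subset[0,1/2]$. Then, $\Lambda_J(u)/u\le h^{-1/2}/i$, which gives
\[
\Big(\int\Lambda_JT_0'\Big)^2\le\frac{Ch}{i^2\log(1/(ih))}.
\]
The terms with $i\le h^{-1/2}$ sum to at most $Ch/k$, and the others to at most $Ch^{3/2}$. The right half of the interval is symmetric. The second bound follows from the Cauchy--Schwarz inequality, \eqref{eq:tent}, and $\int(T_\tau')^2\le C\int_\tau^{1/2}u^{-2}\di u\le C/\tau$.
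\end{proof}

\begin{prop}[Variance for bounded mixed derivatives]\label{prop:bounded}
Let $F:[0,1]^{d_2}\times\R^d\to\R$ have continuous mixed first derivatives. Assume that $|F|\le C(1+|z|^2)$ and that
\[
|\partial^wF(\theta,z)|\le C\Big(1+\sum_{j\notin w}|z_j|\Big)
\]
for every nonempty set $w$ of coordinates. Assume also that $\partial^wF\equiv0$ whenever $w$ contains more than $\nu\ge1$ noise coordinates. Then, for $N\ge4$,
\[
\V\Big[\frac1N\sum_{n=1}^NF(\theta^{(n)},Z^{(n)})\Big]\le C\min\Big\{\frac{(\log\log N)^{\nu-1}}{N^2\log N},\ \frac{(\log N)^{d_1-1}}{N^3\tau^\nu}\Big\}.
\]
\end{prop}

\begin{proof}
Split the support of $\bs{k}$ into parameter coordinates $w_1$ and noise coordinates $w_2$. By \eqref{eq:tent} and \eqref{eq:sigma}, $\sigma_{\bs{k}}^2=0$ if $|w_2|>\nu$. Otherwise,
\[
\sigma^2_{\bs{k}}\le C\prod_{j\in w_1}4^{-k_j}\prod_{j\in w_2}e_{k_j}(\tau)\le C\,2^{-|\bs{k}|}\prod_{j\in w_1}2^{-k_j}\prod_{j\in w_2}\frac1{k_j}.
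\]
Fix the support and sum over $|\bs{k}|=n$. The largest entry is at least $n/d_1$ and is determined by the others. Distinguishing whether it belongs to $w_2$ or $w_1$ gives
\[
\sum_{|\bs{k}|=n}\sigma_{\bs{k}}^2\le C2^{-n}\Big(\frac{(1+\log n)^{\nu-1}}{n}+2^{-n/d_1}(1+\log n)^{\nu}\Big)\le C2^{-n}\frac{(1+\log n)^{\nu-1}}{n}.
\]
The second bound in Lemma~\ref{lem:ek} gives $\sum_{|\bs{k}|=n}\sigma^2_{\bs{k}}\le C4^{-n}n^{d_1-1}\tau^{-\nu}$ instead. Summing over $n>m-t$ in \eqref{eq:owen} proves both claims.
\end{proof}

\subsection{The squared norm}

\begin{defn}[Limit variable]
For $\lambda\ge0$ and independent uniform variables $U_i$ on $[0,1]$, let
\[
\Xi_\lambda=\sum_{i\ge0}\big(\E[\log(\lambda+i+U_i)]-\log(\lambda+i+U_i)\big),\qquad V_\lambda=\V[\Xi_\lambda].
\]
\end{defn}

Direct integration gives $\V[\log(a+U)]=1-a(a+1)\log^2(1+1/a)$, with the value one at $a=0$. This variance also equals $\frac12\E[\log^2((a+U)/(a+U'))]$ for an independent copy $U'$. It is therefore decreasing in $a$ and at most $1/(12a^2)$. Thus, the series converges in $L^2$, $V_\lambda$ is decreasing, $V_\lambda\le C/(1+\lambda)$, and
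\begin{equation}\label{eq:V0}
V_0=1+\sum_{i\ge1}\Big(1-i(i+1)\log^2\big(1+\tfrac1i\big)\Big)\approx1.0803 .
\end{equation}

\begin{prop}[Limit law for the squared norm]\label{prop:square}
Let $N\ge2$ and
\[
A=\frac12\sum_{n=1}^N\big(|Z^{(n)}|^2-\E[|Z^{(n)}|^2]\big).
\]
Then, $\V[A]\le2dV_{N\tau}$. If $N\to\infty$ and $N\tau\to\lambda\in[0,\infty)$, then $A$ converges in law to a sum of $2d$ independent copies of $\Xi_\lambda$, and $\V[A]\to2dV_\lambda$.
\end{prop}

\begin{proof}
Let $q(u)=\Phi^{-1}(u)^2/2$ on $(0,1/2]$. Then, $q'(u)=-\psi(u)/u$, where $\psi(\Phi(-x))=x\Phi(-x)/\phi(x)$. By the standard bounds on the Mills ratio, $0\le\psi\le1$ and $\psi(u)\to1$ as $u\to0$.

Set $h=(1-2\tau)/N$ and $\lambda_N=\tau/h\ge N\tau$. By \eqref{eq:strat} and the symmetry $T_\tau(1-u)=-T_\tau(u)$, the variable $A$ is a sum of $2d$ independent copies of $\sum_{i<N/2}(X_i-\E[X_i])$, where
\[
X_i=q\big(h(\lambda_N+i+U_i)\big)-q\big(h(\lambda_N+i+1)\big)=\int_{U_i}^1\frac{\psi(h(\lambda_N+i+x))}{\lambda_N+i+x}\di x .
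\]
The variable $X_i$ is a $1$-Lipschitz function of $\log(\lambda_N+i+U_i)$, which proves the variance bound. For fixed $i$, it converges pointwise to $\log((\lambda+i+1)/(\lambda+i+U_i))$. Moreover, $0\le X_i\le\log((i+1)/(i+U_i))$, and the second moments of these bounds are summable. By independence and dominated convergence, the centered sum converges to $\Xi_\lambda$ in $L^2$.
\end{proof}

\section{Expected information gain estimation}\label{sec:EIG}

\subsection{Estimator and notation}
After stacking $N_e$ repetitions of $d_y$ measurements and whitening the noise, the data model of \cite{Bar23} reads
\[
Y=G(\theta)+Z,\qquad \theta\sim\mathcal{U}([0,1]^{d_2}),\qquad Z\sim\mathcal{N}(0,\mathrm{Id}_d),\qquad d=N_ed_y .
\]
The design and the noise covariance are absorbed in $G$.

\begin{asu}[Experiment model]\label{asu:model}
The map $G:[0,1]^{d_2}\to\R^d$ is not constant, and $\partial^wG$ is continuous on $[0,1]^{d_2}$ for every $w\subseteq\{1,\ldots,d_2\}$.
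\end{asu}

This is the model condition of \cite[Appendix~C]{Bar23}, with continuous derivatives and without the trivial case. It is in force throughout this section and the appendices, except in Section~\ref{sec:linear}. Define
\[
g(y,x)=e^{-|y-G(x)|^2/2},\qquad \bar g(y)=\int_{[0,1]^{d_2}}g(y,x)\di x,\qquad Q=-\log\bar g .
\]
Let $I_\tau=\E[Q(G(\theta)+T_\tau(u))]-d/2$, where $(\theta,u)$ is uniform. The EIG is $I_0$.

\begin{defn}[rDLQMC estimator \cite{Bar23}]
Let $N$ and $M$ be powers of two, and let $Y^{(n)}=G(\theta^{(n)})+Z^{(n)}$, with outer points as in Section~\ref{sec:gauss}. For each $n$, let $x^{(n,1)},\ldots,x^{(n,M)}$ be an independent scrambling of the first $M$ Sobol' points in dimension $d_2$. The estimator is
\begin{equation}\label{eq:est}
\hat I=-\frac d2-\frac1N\sum_{n=1}^N\log\hat g_n,\qquad \hat g_n=\frac1M\sum_{i=1}^Mg(Y^{(n)},x^{(n,i)}),
\end{equation}
and its work is $NM$.
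\end{defn}

Write $Q(y)=|y|^2/2-K(y)$, where
\[
K(y)=\log\int_{[0,1]^{d_2}}e^{y\cdot G(x)-|G(x)|^2/2}\di x .
\]
The derivatives of $K$ of positive order are posterior cumulants of the bounded vector $G$. Each of them is therefore bounded on $\R^d$. Consequently,
\begin{equation}\label{eq:F}
F(\theta,z)\coloneqq Q(G(\theta)+z)-\frac{|z|^2}{2}=G(\theta)\cdot z+\frac{|G(\theta)|^2}{2}-K(G(\theta)+z)
\end{equation}
satisfies $|\partial^wF|\le C(1+|z|)$ for all $w$, and $|\partial^wF|\le C$ if $w$ contains a noise coordinate.

\begin{defn}[Interaction orders]
Let $\nu$ be the largest size of a set $w\subseteq\{1,\ldots,d\}$ with $\partial^wQ\not\equiv0$. Let $\omega$ be the largest size of a set $w\subseteq\{1,\ldots,d_2\}$ with $\partial_x^wg\not\equiv0$.
\end{defn}

We have $1\le\nu\le d$ and $1\le\omega\le d_2$, and Proposition~\ref{prop:bounded} applies to \eqref{eq:F} with this $\nu$. The ratio $\partial^w_xg/g$ is a polynomial in $y$ whose part of degree $|w|$ is $\prod_{j\in w}y\cdot\partial_jG(x)$. Hence, $\omega=d_2$ if all vectors $\partial_jG(x)$ are nonzero at some point $x$.

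With $A$ as in Proposition~\ref{prop:square}, the error splits as
\begin{equation}\label{eq:split}
N(\hat I-I_\tau)=A+B+\sum_{n=1}^N\xi_n,
\end{equation}
where
\[
B=\sum_{n=1}^N\big(F(\theta^{(n)},Z^{(n)})-\E[F(\theta^{(n)},Z^{(n)})]\big),\qquad \xi_n=-\log(1+\Delta_n),\qquad \Delta_n=\frac{\hat g_n}{\bar g(Y^{(n)})}-1 .
\]
We call $\V[A+B]/N^2$ the \emph{outer variance}. It is the variance of the estimator with exact inner integrals. Omitting the index $n$, we define
\[
v=\E[\Delta^2],\qquad \beta(y)=\E[\xi\mid Y=y],\qquad \varsigma(y)=\V[\xi\mid Y=y],\qquad \rho_M=\frac{\log^{\omega-1}(2M)}{M^3}.
\]

\subsection{Bias error analysis}

\begin{lem}[Inner sampling error]\label{lem:inner}
The following statements hold uniformly in $\tau\in[0,1/4]$.
\begin{enumerate}
\item[(a)] Both $\beta(y)$ and $\varsigma(y)$ lie in $[0,e^{C(1+|y|)}\rho_M]$.
\item[(b)] For all $M$, we have $v\asymp\E[\beta(Y)]\asymp\E[\varsigma(Y)]\asymp\rho_M$.
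\item[(c)] As $M\to\infty$, we have $\E[\beta(Y)]\sim v/2$, $\E[\varsigma(Y)]\sim v$, and $\E[\xi^4]=o(v)$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $L_y$ denote a factor $e^{C(1+|y|)}$, with $C$ changing between occurrences. The expectation $\E[L_Y]$ is bounded uniformly in $\tau$. Because $G$ and its mixed derivatives are bounded,
\[
L_y^{-1}\le g(y,x)/\bar g(y)\le L_y,\qquad |\partial_x^wg(y,x)|/\bar g(y)\le L_y .
\]
Condition on $Y=y$. Then, $L_y^{-1}\le1+\Delta\le L_y$ and $\E[\Delta\mid y]=0$. The Koksma--Hlawka inequality gives $|\Delta|\le L_y\eta_M$ almost surely, where $\eta_M=M^{-1}\log^{d_2-1}(2M)$. By \eqref{eq:sigma}, the function $g(y,\cdot)/\bar g(y)$ has $\sigma^2_{\bs{k}}\le L_y4^{-|\bs{k}|}$, and $\sigma_{\bs{k}}^2=0$ if $\bs{k}$ has more than $\omega$ nonzero entries. Thus, \eqref{eq:owen} gives $\E[\Delta^2\mid y]\le L_y\rho_M$.

Taylor's formula gives $\xi=-\Delta+\Delta^2/2+\mathcal{O}(L_y|\Delta|^3)$. It follows that
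\begin{gather*}
\beta(y)=\tfrac12\E[\Delta^2\mid y]+\mathcal{O}(L_y\eta_M\rho_M),\qquad
\E[\xi^2\mid y]=\E[\Delta^2\mid y]+\mathcal{O}(L_y\eta_M\rho_M),\\
\E[\xi^4\mid y]\le L_y\eta_M^2\rho_M .
\end{gather*}
Jensen's inequality gives $\beta\ge0$. This proves (a) and the upper bounds in (b).

Lemma~\ref{lem:innerlower} in Appendix~\ref{app:inner} provides a ball $\mathcal{B}$ with $\PP(Y\in\mathcal{B})\ge c$ on which $\E[\Delta^2\mid y]\ge c\rho_M$. For $y\in\mathcal{B}$, the variable $1+\Delta$ stays in a fixed compact subinterval of $(0,\infty)$. There, $\Delta-\log(1+\Delta)\ge c\Delta^2$, and the logarithm is bi-Lipschitz. Hence, $\beta(y)\ge c\rho_M$ and $\varsigma(y)\ge c\rho_M$ on $\mathcal{B}$, which completes (b). Since $\eta_M\to0$, part (c) follows from (b) and the displayed expansions.
\end{proof}

\begin{prop}[Bias of the rDLQMC estimator]\label{prop:bias}
The inner bias satisfies $\E[\hat I]-I_\tau\asymp\rho_M$, uniformly in $\tau\in[0,1/4]$. The truncation bias satisfies
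\[
I_\tau-I_0\sim-2d\,\tau\log(1/\tau)\qquad\text{as }\tau\to0 .
\]
\end{prop}

\begin{proof}
The inner bias is $\E[\beta(Y)]$, so Lemma~\ref{lem:inner}(b) applies. Truncation changes $\E[|Z|^2]/2$ by $-d\,r_\tau\phi(r_\tau)/(1-2\tau)$, and $r_\tau\phi(r_\tau)\sim\tau r_\tau^2\sim2\tau\log(1/\tau)$. Since $|F|\le C(1+|z|)$, it changes the mean of $F$ by only $\mathcal{O}(\tau r_\tau)$.
\end{proof}

We fix $\tau_0\in(0,1/4]$, depending on the model, such that
\begin{equation}\label{eq:tau0}
|I_\tau-I_0|\ge\tau\log(1/\tau)\qquad\text{for }0<\tau\le\tau_0 .
\end{equation}

\begin{rmk}[Normalization of the truncated integral]
In \cite{Bar23}, the truncated integral also carries the factor $(1-2\tau)^d$. This changes the truncation bias by $\mathcal{O}(\tau)$ and the variance by a factor $1+\mathcal{O}(\tau)$. Thus, it affects neither \eqref{eq:tau0} nor the bounds on variance and work below. The truncation rule of \cite{Bar23} corresponds to $\tau=TOL^{1+p+o(1)}$ with $p>0$.
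\end{rmk}

\subsection{Statistical error analysis}
The variables $\xi_n$ are independent given the outer points. The law of total variance, \eqref{eq:MC}, and Lemma~\ref{lem:inner}(a) therefore give
\begin{equation}\label{eq:total}
N^2\V[\hat I]=\V\Big[A+B+\sum_n\beta(Y^{(n)})\Big]+N\E[\varsigma(Y)],\qquad \V\Big[\sum_n\beta(Y^{(n)})\Big]\le CN\rho_M^2 .
\end{equation}

\begin{prop}[Limit law of the rDLQMC estimator]\label{prop:limit}
Given Assumption~\ref{asu:model}, let $N\to\infty$, and let $M$ and $\tau$ vary such that $N\tau\to\lambda\in[0,\infty)$ and $Nv\to\mu\in[0,\infty)$. Then,
\begin{equation}\label{eq:limit}
N(\hat I-I_\tau)\ \Longrightarrow\ \sum_{j=1}^{2d}\Xi_\lambda^{(j)}+\mathcal{N}\Big(\frac\mu2,\mu\Big),
\end{equation}
where all terms are independent and the $\Xi^{(j)}_\lambda$ are copies of $\Xi_\lambda$. Moreover,
\[
N(\E[\hat I]-I_\tau)\to\mu/2,\qquad \V[A+B]\to2dV_\lambda,\qquad N^2\V[\hat I]\to2dV_\lambda+\mu .
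\]
The limit in \eqref{eq:limit} is not Gaussian.
\end{prop}

\begin{proof}
Proposition~\ref{prop:bounded} gives $\V[B]\to0$. By Proposition~\ref{prop:square}, $A+B$ converges in law to $\sum_j\Xi^{(j)}_\lambda$, and its variance tends to $2dV_\lambda$.

By Lemma~\ref{lem:inner}(b), $N\rho_M$ is bounded and $M\to\infty$. The sums $\sum_n\beta(Y^{(n)})$ and $\sum_n\varsigma(Y^{(n)})$ have variances at most $CN\rho_M^2\to0$ by \eqref{eq:MC}. By Lemma~\ref{lem:inner}(c), they converge in $L^2$ to $\mu/2$ and $\mu$, respectively, and $\sum_n\E[\xi_n^4\mid Y^{(n)}]\to0$ in $L^1$. Lyapunov's theorem, applied conditionally on the outer points, gives
\[
\E\big[e^{\mathrm{i}\zeta\sum_n\xi_n}\,\big|\,\text{outer points}\big]\to e^{\mathrm{i}\zeta\mu/2-\zeta^2\mu/2}\quad\text{in probability, for each }\zeta\in\R .
\]
For $\mu=0$, Chebyshev's inequality gives the same conclusion. Since $A+B$ depends only on the outer points, \eqref{eq:limit} follows. The limits of the moments follow from Lemma~\ref{lem:inner}(c) and \eqref{eq:total}. Finally, the limit has the independent non-Gaussian summand $-\log(\lambda+U_0)$, so it is not Gaussian by Cram\'er's decomposition theorem.
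\end{proof}

\begin{cor}[Failure of normal quantiles]\label{cor:quantile}
In Proposition~\ref{prop:limit}, let $\lambda=0$. Set $C_\alpha=\Phi^{-1}(1-\alpha/2)$ and
\[
\pi_\alpha=\liminf_{N\to\infty}\PP\Big(|\hat I-\E[\hat I]|>C_\alpha\V[\hat I]^{1/2}\Big).
\]
Then, $\pi_\alpha/\alpha\to\infty$ as $\alpha\to0$. If $d=1$ and $\mu=0$, then $\pi_{0.01}>0.02$.
\end{cor}

\begin{proof}
The variable $-\log U_0$ is exponential. The centered limit is therefore $\gamma-2d+X$, where $\gamma$ has the gamma distribution with shape $2d$, and $X$ is independent and centered. Hence,
\[
\pi_\alpha\ge\PP\big(\gamma+X>2d+C_\alpha(2dV_0+\mu)^{1/2}\big)\ge ce^{-CC_\alpha}.
\]
The first claim follows from $C_\alpha\le\sqrt{2\log(1/\alpha)}$.

Now, let $d=1$, $\mu=0$, and $\alpha=0.01$. Bounding the terms with $i\ge5$ in \eqref{eq:V0} by $1/(12i^2)$ gives $V_0<1.0822$. The threshold above is then less than $x_0=5.79$, and $\E[X^2]<0.17$. The survival function $S$ of $\gamma$ equals $(1+x)e^{-x}$ for $x\ge0$. It is convex on $[1,\infty)$ and at least $2/e$ on $(-\infty,1]$. Thus, for all real $x$,
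\[
S(x_0-x)\ge S(x_0)+x_0e^{-x_0}x-10^{-3}x^2,
\]
because the right-hand side never exceeds $0.11$. Taking expectations gives $\pi_{0.01}\ge0.0207-0.00017>0.02$.
\end{proof}

\begin{rmk}[Range of the asymptotics]
Corollary~\ref{cor:quantile} does not assert undercoverage at the 95\% level used in \cite{Bar23}. Moreover, $\V[B]$ tends to zero only logarithmically, with a constant that depends on the model and the noise level. The limit law may therefore be approached slowly.
\end{rmk}

Next, we allow $N\tau$ to be large, which is the regime of a pilot run with a fixed truncation.

\begin{prop}[Outer variance under truncation]\label{prop:trunc}
Given Assumption~\ref{asu:model}, for every $\epsilon>0$ there is $c_\epsilon>0$ such that, for all $N=2^m$ and $\tau\in[0,1/4]$,
\[
\frac{c_\epsilon}{N^3}\min\{N,\tau^{-\nu}\}^{1-\epsilon}\ \le\ \frac{\V[A+B]}{N^2}\ \le\ \frac{C}{N^3}\min\{N,\ \tau^{-\nu}\log^{d_1-1}(2N)\}.
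\]
Moreover, $\V[A+B]\ge c$ whenever $N\tau\le1$.
\end{prop}

\begin{proof}
The upper bound follows from Propositions~\ref{prop:bounded} and~\ref{prop:square}, and from \eqref{eq:MC} if $N<4$. The lower bound is proved in Appendix~\ref{app:outer}. Suppose that $\V[A+B]\to0$ along a sequence with $N\tau\le1$. The lower bound forces $N\to\infty$. Along a subsequence, $N\tau\to\lambda$, and then $\V[A+B]\to2dV_\lambda>0$. This contradiction proves the last claim.
\end{proof}

Thus, the cubic rate begins only at $N\approx\tau^{-\nu}$. Up to logarithmic factors in $N$, its constant is $\tau^{-\nu+o(1)}$, which is $TOL^{-\nu(1+p)+o(1)}$ under the truncation rule of \cite{Bar23}. This growth is a property of the variance itself, and not only of a bound. Nevertheless, the outer variance never exceeds $CN^{-2}$.

\subsection{Optimal work allocation}
Let $W^\ast(TOL)$ be the least value of $NM$ for which some $\tau\in[0,\tau_0]$ gives $\E[(\hat I-I_0)^2]\le TOL^2$. The two biases in Proposition~\ref{prop:bias} have opposite signs. This definition allows $\tau$ to be tuned, with full knowledge of the model, so that they cancel. We write $\ell=\log(1/TOL)$.

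\begin{prop}[Optimal work of the rDLQMC estimator]\label{prop:work}
Given Assumption~\ref{asu:model},
\[
W^\ast(TOL)\asymp TOL^{-4/3}\,\ell^{(\omega-1)/3}\qquad\text{as }TOL\to0,
\]
and this order is attained with $\tau=0$.
\end{prop}

\begin{proof}
Let $M_0=TOL^{-1/3}\ell^{(\omega-1)/3}$, so that $\rho_{M_0}\asymp TOL$. For $\tau=0$, Lemma~\ref{lem:inner}, Proposition~\ref{prop:trunc}, and \eqref{eq:total} bound the mean squared error by $C(N^{-2}+\rho_M/N+\rho_M^2)$. Choosing $N\asymp TOL^{-1}$ and $M\asymp M_0$ proves the upper bound.

Conversely, suppose that the RMSE is at most $TOL$. First, let $M\le M_0$. By \eqref{eq:total} and Lemma~\ref{lem:inner}(b), $TOL^2\ge c\rho_M/N$. Since $M\rho_M\ge cM_0\rho_{M_0}$, we obtain
\[
NM\ge cM\rho_M\,TOL^{-2}\ge cM_0/TOL .
\]
Next, let $M>M_0$. Then, $\rho_M\le C\,TOL$, so the inner bias is at most $C\,TOL$. The truncation bias is then also at most $C\,TOL$ in modulus, and \eqref{eq:tau0} gives $\tau\le C\,TOL$. If $N\tau>1$, then $N\ge c/TOL$. If $N\tau\le1$, then \eqref{eq:total} and Proposition~\ref{prop:trunc} give
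\[
N\,TOL\ge\V[A+B]^{1/2}-C\sqrt N\rho_M\ge c-CN\,TOL ,
\]
and again $N\ge c/TOL$. In both cases, $NM\ge cM_0/TOL$.
\end{proof}

When the error contributions are controlled separately, as in \cite{Bar23}, truncation does not even improve the asymptotic constant in the variance.

\begin{cor}[Number of outer samples]\label{cor:outer}
Fix $C_\alpha>0$ and let $TOL\to0$. Suppose that $\tau\le\tau_0$ and that $|I_\tau-I_0|$, $|\E[\hat I]-I_\tau|$, and $C_\alpha\V[\hat I]^{1/2}$ are each at most $TOL$. Then,
\[
\liminf_{TOL\to0}N\cdot TOL\ge C_\alpha\sqrt{2dV_0}.
\]
If $N=\mathcal{O}(1/TOL)$, the outer variance is asymptotic to $2dV_0/N^2$, as it is without truncation.
\end{cor}

\begin{proof}
Proposition~\ref{prop:bias} and \eqref{eq:tau0} give $\rho_M\le C\,TOL$ and $\tau=o(TOL)$. As in the preceding proof, $N\ge c/TOL$. Along any sequence with $N\cdot TOL$ bounded, we have $N\tau\to0$, and $Nv$ is bounded. Proposition~\ref{prop:limit} applies with $\lambda=0$ to every subsequence along which $Nv$ converges.
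\end{proof}

The dominant term $A$ arises because the first term of the EIG, $-d/2$ in \eqref{eq:est}, is evaluated in closed form. Sampling that term, as in the original double-loop estimator \cite{Rya03}, removes $A$ at no extra cost. For $\tau=0$, let
\[
\hat I^\circ=-\frac1N\sum_{n=1}^N\Big(\frac{|Z^{(n)}|^2}{2}+\log\hat g_n\Big)=\hat I-\frac AN,
\]
and let $W^\circ(TOL)$ be the least value of $NM$ for which its RMSE is at most $TOL$. The resulting gain is unbounded but only logarithmic.

\begin{prop}[Optimal work with a sampled first term]\label{prop:sampled}
Given Assumption~\ref{asu:model}, as $TOL\to0$,
\[
c\,\ell^{-1/3}\le\frac{W^\circ(TOL)}{W^\ast(TOL)}\le C\,\ell^{-1/3}(\log\ell)^{(\nu-1)/3}.
\]
\end{prop}

\begin{proof}
Equations \eqref{eq:split} and \eqref{eq:total} hold for $\hat I^\circ$ with $A$ deleted. Let $\kappa=\ell^{-1/2}(\log\ell)^{(\nu-1)/2}$. If $\log N\asymp\ell$, Proposition~\ref{prop:bounded} bounds the mean squared error by $C(\kappa^2/N^2+\rho_M/N+\rho_M^2)$. Choosing $N\asymp\kappa/TOL$ and $\rho_M\asymp\kappa\,TOL$ gives $NM\le C\kappa^{2/3}W^\ast$.

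For the lower bound, choose a nonconstant component $G_j$. Let $f(z_j)$ be the mean of $F$ over all other variables. The function $\partial_jK$ is the posterior mean of $G_j$, which tends to $\max G_j$ as $z_j\to\infty$. By dominated convergence,
\[
f'(z_j)\to\int G_j-\max G_j<0 .
\]
Keep only the terms of \eqref{eq:owen} supported on this coordinate, and then only the last interval in \eqref{eq:strat}. This gives $\V[B]\ge\V[f(Z_j)\mid Z_j>\Phi^{-1}(1-1/N)]$, which is positive for every $N$. The conditional density of $Z_j$ is at most $C\sqrt{\log(2N)}$, so its conditional variance is at least $c/\log(2N)$. Consequently, $\V[B]\ge c/\log(2N)$.

Suppose that the RMSE is at most $TOL$. The bias forces $\rho_M\le C\,TOL$, and thus $\log(2M)\ge c\ell$. The first term of \eqref{eq:total} forces $N\ge c\,\ell^{-1/2}/TOL$, and the second forces $\rho_M\le CN\,TOL^2$. Therefore,
\[
NM\ge cN^{2/3}\,TOL^{-2/3}\ell^{(\omega-1)/3}\ge c\,\ell^{-1/3}W^\ast .\qedhere
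\]
\end{proof}

\subsection{Example 1: Independent and repeated measurements}
We have $\nu=1$ exactly when $Q$ is a sum of univariate functions, that is, when the components of the untruncated data $Y$ are independent. In this case, the constant in the cubic rate grows as $\tau^{-1+o(1)}$ in every dimension.

In contrast, let $G=(G_1,\ldots,G_1)$ repeat one nonconstant measurement $d\ge2$ times. Then, $K(y)=K_1(y_1+\cdots+y_d)$, where $K_1'$ is bounded and strictly increasing. Hence, $K_1$ is not a polynomial, and $\partial_1\cdots\partial_dQ=-K_1^{(d)}\not\equiv0$. It follows that $\nu=d$, even for $G_1(\theta)=\theta$ with a single parameter. The outer variance remains $N^{-2+o(1)}$ for all $N\le\tau^{-d}$. Appending constant components shows that every value $\nu\in\{1,\ldots,d\}$ occurs.

\subsection{Example 2: Linear model with a Gaussian prior}\label{sec:linear}
The linear example of \cite{Bar23} has a Gaussian prior and does not satisfy Assumption~\ref{asu:model}. However, Section~\ref{sec:gauss} covers its outer loop. With the exact evidence, the outer integrand is, up to a constant,
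\[
\frac12\sum_{j=1}^2\big(\sqrt{\varrho}\,z_j+\sqrt{1-\varrho}\,z_{j+2}\big)^2,\qquad \varrho=\frac{25}{26},
\]
for the design and noise level chosen there. The cross terms satisfy Proposition~\ref{prop:bounded} with $\nu=2$, and Proposition~\ref{prop:square} applies to each square. Without truncation, the outer variance is therefore asymptotic to
\[
4V_0\big(\varrho^2+(1-\varrho)^2\big)N^{-2}\approx4.00\,N^{-2}.
\]
If the four outer variables are truncated, the squares contribute at most $CN^{-3}\tau^{-1}$. The cross terms, whose squared coefficient is only $\varrho(1-\varrho)\approx0.037$, contribute at most $CN^{-3}\tau^{-2}\log^3N$. The exponent is thus at most two, although the dimension is four. This is consistent with the mild growth observed in \cite{Bar23}.

\section{Conclusion}\label{sec:conclusion}

For every model satisfying Assumption~\ref{asu:model}, the work exponent $4/3$ of the rDLQMC estimator of the EIG is sharp, and we determined the accompanying logarithmic factor. Truncation is not needed to attain this order, and no truncation with $\tau\le\tau_0$ improves it. Without truncation, the leading outer error comes from the extreme values of the squared noise, so its limit law is independent of the model and is not Gaussian. The effect of a fixed truncation on the variance is governed by the interaction order of the log-evidence. A better exponent requires a different estimator, such as those in \cite{Kaa24,Bar24,Bar26}. We did not treat discretized models or general Gaussian priors. For $\nu>1$, the bounds in Proposition~\ref{prop:sampled} differ by a power of $\log\log(1/TOL)$.

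\appendix

\section{Lower bound on the inner variance}\label{app:inner}

For $(0,m,s)$-nets, the exact order of the variance for smooth integrands is due to Owen \cite{Owe97b}. Lemma~\ref{lem:window} gives the bound needed here for any $t$.

\begin{lem}[Lower bound on the inner variance]\label{lem:innerlower}
There is a ball $\mathcal{B}\subset\R^d$ such that $\PP(Y\in\mathcal{B})\ge c$ for all $\tau\in[0,1/4]$, and $\E[\Delta^2\mid Y=y]\ge c\rho_M$ for all $y\in\mathcal{B}$ and all $M$.
\end{lem}

\begin{proof}
Choose $w$ with $|w|=\omega$ and an interior point $x_0$ such that $\partial_x^wg(\cdot,x_0)\not\equiv0$. This function is real analytic, so it is nonzero at some point within distance $1/4$ of $G(x_0)$. By continuity, there are a ball $\mathcal{B}$ and a cube $\Theta\ni x_0$ such that, on $\mathcal{B}\times\Theta$, we have $|y-G(x)|\le1/2$ and $|\partial_x^wg|/\bar g\ge c$. Since $r_\tau>2/3$, it follows that $\PP(Y\in\mathcal{B})\ge c$.

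By the maximality of $w$, the function $\partial^w_xg$ does not depend on $x_j$ for $j\notin w$. Let $y\in\mathcal{B}$, and restrict \eqref{eq:sigma} to boxes inside the projection of $\Theta$, where the derivative has constant sign. This gives $\sigma^2_{\bs{l}}(g(y,\cdot)/\bar g(y))\ge c4^{-|\bs{l}|}$ for every $\bs{l}$ with support $w$ whose nonzero entries exceed a fixed $k_0$.

Let $M=2^m$. Consider the vectors $\bs{k}$ with support $w$ whose nonzero entries are multiples of $t+1$ exceeding $k_0$, and for which $m\le|\bs{k}|\le m+C$. For a suitable $C$, there are at least $c(1+m)^{\omega-1}$ of them. Their windows in Lemma~\ref{lem:window} are disjoint, and each window contributes at least $cM^{-3}$ to \eqref{eq:owen}.
\end{proof}

\section{Lower bound on the outer variance}\label{app:outer}

We must exclude that a nonzero mixed derivative of $Q$ is extremely small near a corner of the truncation region. We use a classical interpolation argument for entire functions of exponential type.

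\begin{lem}[Decay of entire functions]\label{lem:entire}
Let $L\ge1$. Let $P$ be entire on $\mathbb{C}^d$ and real on $\R^d$, with $|P(y)|\le Le^{L|y|}$. Assume that $|P(y_0)|\ge1/L$ for some $y_0\in\R^d$ with $|y_0|\le L$. If $R\ge2$ and $y_1\in\R^d$ satisfies $|y_1-y_0|\le R$, then there is $y\in\R^d$ with
\[
|y-y_1|\le1/8\qquad\text{and}\qquad|P(y)|\ge e^{-CR\log R},
\]
where $C$ depends only on $L$.
\end{lem}

\begin{proof}
Write $y_0=y_1+\zeta_0\bs{e}$ with a real unit vector $\bs{e}$ and $0\le\zeta_0\le R$. Interpolate $f(\zeta)=P(y_1+\zeta\bs{e})$ at the nodes $i/(8n)$, $0\le i\le n$. By Cauchy's estimate on discs of radius $2R$, the interpolation error at $\zeta_0$ is at most
\[
R^{n+1}\max_{[0,R]}\frac{|f^{(n+1)}|}{(n+1)!}\le2^{-n-1}Le^{L(L+4R)} .
\]
This is at most $1/(2L)$ for some $n\le CR$. The absolute values of the Lagrange basis polynomials at $\zeta_0$ sum to at most $(16nR)^n/n!\le(16eR)^n$. Hence, $|f|\ge(2L)^{-1}(16eR)^{-n}$ at one of the nodes.
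\end{proof}

\begin{proof}[Proof of the lower bound in Proposition~\ref{prop:trunc}]
The outer integrand is $\varphi(\theta,u)=Q(G(\theta)+T_\tau(u))$. Let
\[
b=\min\big\{1/4,\ \max\{\tau,N^{-1/\nu}\}\big\},\qquad r=\Phi^{-1}(1-b).
\]
Then, $2/3<r\le r_\tau$ and $\min\{N,\tau^{-\nu}\}\le b^{-\nu}\le4^\nu N$.

\emph{Step 1: choice of coordinates.} Choose a set $w_2$ of $\nu$ noise coordinates with $H\coloneqq\partial^{w_2}Q\not\equiv0$. Next, choose an inclusion-maximal, possibly empty, set $w_1$ of parameter coordinates with
\[
\Psi(\theta,z)\coloneqq\partial_\theta^{w_1}\big[H(G(\theta)+z)\big]\not\equiv0 .
\]
By maximality, $\Psi$ depends only on the coordinates in $w=w_1\cup w_2$. For a coefficient vector $a$, let $H_a=\sum_{|\alpha|\le|w_1|}a_\alpha D^\alpha H$, where $\alpha$ runs over multi-indices. The chain rule gives $\Psi(\theta,z)=H_{a(\theta)}(G(\theta)+z)$ with a continuous map $a(\cdot)$.

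Choose an interior point $\theta_0$ and a point $y_0$ with $H_{a(\theta_0)}(y_0)\ne0$. There are a closed ball $\mathcal{A}$ centered at $a(\theta_0)$ and an open cube $\Theta\ni\theta_0$ such that $a(\Theta)\subset\mathcal{A}$ and $|H_a(y_0)|\ge c$ for $a\in\mathcal{A}$. All derivatives of $Q$ of order at least two are bounded. Thus, the functions $H_a$, $a\in\mathcal{A}$, are uniformly Lipschitz on $\R^d$.

\emph{Step 2: the derivative near the corner.} The function $e^K$ and its derivatives extend to entire functions bounded by $Ce^{C|y|}$. A derivative of $K$ of order $i\ge1$ is a polynomial in these functions divided by $e^{iK}$. Hence, $P=H_ae^{d_1K}$ satisfies the hypotheses of Lemma~\ref{lem:entire}, uniformly in $a\in\mathcal{A}$. Moreover, $|K(y)|\le C(1+|y|)$ for real $y$. Set
\[
\delta=\exp\big(-C_1(1+r)\log(2+r)\big)
\]
with a sufficiently large constant $C_1$. Then, for each $a\in\mathcal{A}$ and $\theta\in\Theta$, there is a point $z^\ast$ within distance $1/8$ of $(r-\frac14,\ldots,r-\frac14)$ such that
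\begin{equation}\label{eq:corner}
|H_a(G(\theta)+z^\ast)|\ge\delta .
\end{equation}
We also have $\phi(r)\asymp rb$, and $\phi(r)\le\phi(z)\le e^{r/2}\phi(r)$ for $z\in[r-\frac12,r]$. After increasing $C_1$, this gives
\begin{equation}\label{eq:Tprime}
\delta/b\le T_\tau'(u)\le C/b\qquad\text{whenever }T_\tau(u)\in[r-\tfrac12,r].
\end{equation}

\emph{Step 3: Haar coefficients.} Let $\bs{l}$ have support $w$ and satisfy
\begin{equation}\label{eq:levels}
2^{-l_j}\le c_1\delta\quad(j\in w_1),\qquad 2^{-l_j}\le c_1\delta b\quad(j\in w_2),
\end{equation}
where $c_1$ is a small constant. Freeze the parameter coordinates outside $w_1$ at those of $\theta_0$. Consider the boxes $J=\prod_{j\in w_1}J_j$, with $J_j\in\mathcal{D}_{l_j}$, inside the corresponding section of $\Theta$. Their total volume is at least $c$. If $w_1$ is empty, there is one trivial box of volume one.

For such a box, choose $\theta_J\in J$, and average $\Psi(\cdot,z)$ over $J$ with weight proportional to $\prod_{j\in w_1}\Lambda_{J_j}$. By the Lipschitz bounds on $G$ and $H_a$, the result is
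\[
H_{\bar a}(G(\theta_J)+z)+\mathcal{O}(c_1\delta),
\]
uniformly in $z$. Here, $\bar a$ is the weighted average of $a(\cdot)$, which lies in $\mathcal{A}$ by convexity. By \eqref{eq:corner}, this average of $\Psi$ has constant sign and modulus at least $\delta/2$ when $z_{w_2}$ lies in some cube of side $c_2\delta$ inside $[r-\frac12,r]^\nu$. We fix the small constant $c_2$ first, and then $c_1$.

By \eqref{eq:Tprime}, the preimage of this cube under $T_\tau$ has sides at least $c\,c_2\delta b$. By \eqref{eq:levels}, it contains boxes $\prod_{j\in w_2}J_j$, with $J_j\in\mathcal{D}_{l_j}$, of total volume at least $c(\delta b)^\nu$. For the product of $J$ with any of these boxes, \eqref{eq:tent} and \eqref{eq:Tprime} give
\[
\Big|\int\partial^w\varphi\prod_{j\in w}\Lambda_{J_j}\Big|\ge\frac\delta2\Big(\frac\delta b\Big)^\nu\prod_{j\in w}\frac{|J_j|^{3/2}}{4}.
\]
Squaring and summing over all these boxes yields
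\begin{equation}\label{eq:energy}
\sigma_{\bs{l}}^2(\varphi)\ge c\,\delta^{2+3\nu}b^{-\nu}4^{-|\bs{l}|}.
\end{equation}

\emph{Step 4: the variance.} Since $b^{-\nu}\le4^\nu N$, there is a vector $\bs{k}$ with support $w$ that satisfies \eqref{eq:levels} and $N\le2^{|\bs{k}|}\le CN\delta^{-d_1}$. Lemma~\ref{lem:window} provides $\bs{l}$ with $\Gamma_{\bs{l}}\ge1/2$ and $|\bs{l}|\le|\bs{k}|+C$, and this vector also satisfies \eqref{eq:levels}. By \eqref{eq:owen} and \eqref{eq:energy},
\[
\frac{\V[A+B]}{N^2}\ge c\,N^{-3}b^{-\nu}\delta^{2+3\nu+2d_1}.
\]
Finally, $r\le\sqrt{2\log(1/b)}$, so $\log(1/\delta)=o(\log(1/b))$ as $b\to0$. The last factor is therefore at least $c_\epsilon b^{\nu\epsilon}$, which proves the claim.
\end{proof}

\end{document}
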